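\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\Rel}{Rel}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}

\title{One Column Suffices: Exact Matrix Factorization\\ Over Graph Fourier Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the factorization $\Y=\V\X$ in which $\V$ is the $n\times n$ eigenvector matrix of an unknown graph with integer weights. Under a condition on the Galois group of the graph, a single nonzero column with rational coefficients determines both factors. We give an algorithm that reads finitely many digits of $\Y$ and, with high probability, returns $\V$ exactly. For random integer coefficients of $O(\log n)$ bits, it needs one column and polynomial time. For binary Bernoulli coefficients, it needs one column and quasi-polynomial time, or $O(\log n)$ columns and polynomial time. For Bernoulli--Gaussian coefficients of sparsity $n^{1-\alpha}$, it needs a constant number of columns and polynomial time. On every connected graph, almost all weights of $n^4$ bits satisfy the condition, and the weighted graph is then recovered as well. The method treats the Galois conjugates of an observed column as additional samples. It requires data of high precision.
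\end{abstract}

\section{Introduction}

In orthogonal dictionary learning, one observes $\Y=\V\X\in\RR^{n\times p}$ and seeks both the orthogonal matrix $\V$ and the sparse or discrete matrix $\X$. In graph learning, $\V$ is the Fourier basis of an unknown graph, that is, its matrix of eigenvectors \cite{sardellitti,subbareddy}. This paper asks how far that structure reduces the number of columns $p$.

Without structure, every method needs $p\ge n$, since otherwise some reflection fixes $\Y$. Provable algorithms for this regime include \cite{spielman,sun,zhai} and, for binary coefficients, \cite{kueng}. Motivated by graph learning, Dash and Siripuram \cite{dash1} asked what strong structure on $\V$ can buy, and took $\V$ to be one Householder reflection, the building block of the fast transforms in \cite{rusu}. For binary $\X$, they proposed exact recovery from two columns in exponential time, and approximate recovery from $O(\log n)$ Bernoulli columns in polynomial time. Their later papers \cite{dash2,dash3} consider products of reflections, with sample guarantees for a single one.

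Three observations lead to the present work.
\begin{enumerate}
\item A Householder matrix is described by one vector, whereas the Fourier basis of a graph can encode about $n^2/2$ weights. The guarantees of \cite{dash1,dash2,dash3} do not reach the application that motivated them.
\item The methods of \cite{sardellitti,subbareddy} for spectrally sparse signals rely on nonconvex alternating minimization. The spectral template method \cite{segarra} starts from eigenvectors that have already been estimated. We know of no earlier algorithm that provably recovers an unknown graph Fourier basis from $o(n)$ spectrally sparse or binary signals.
\item The eigenvectors of a graph with integer weights are algebraic, and Galois conjugation permutes them up to sign.
\end{enumerate}

We use the third observation to obtain the column counts sought in \cite{dash1} for graph Fourier bases themselves, with exact recovery. If $y=\V x$ and $x$ is rational, then each Galois conjugate of $y$ equals $\V gx$ for a signed permutation $g$. One column thus stands for a whole family of samples from the same dictionary, usually exponentially many. We do not compute these samples. However, a polynomial with rational coefficients vanishes at $y$ only if it vanishes on all of them, and such polynomials can be found by lattice reduction. Degree four is enough to determine $\V$.

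The main obstacle is precision. The entries of $y$ have exponentially large algebraic degree, so Liouville's inequality separates true relations from false ones only after exponentially many digits. The same difficulty underlies the sum of square roots problem \cite{eisenbrand}. A union bound does not help either, because a discrete $x$ has far fewer random bits than a candidate relation has. We show that false relations for many values of $x$ would force a false relation of small algebraic degree, which is impossible.

Several ingredients come from earlier work. Finding exact relations from approximations by LLL reduction \cite{lll} goes back to \cite{kll,lagarias}. Lattice reduction solves regression from one sample \cite{gamarnik} and inverts partial Fourier transforms of integer signals \cite{levinson}, in both cases with a known matrix. It also finds a planted discrete vector in a subspace \cite{zadik}. Connelly, Gortler and Theran \cite{connelly} recover a graph from the space of integer relations among its edge lengths. Emmrich \cite{emmrich} uses the Galois group of a graph to show that minors of its eigenvector matrix are nonzero. Our final step, which reads a basis off the eigenmatrices of a fourth-order operator, follows \cite{cardoso}.

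\section{Problem Formulation}

\subsection{Graph Dictionaries}

Throughout, $n\ge 13$, and $\A$ is an unknown symmetric $n\times n$ integer matrix with entries bounded by $2^b$, $b\ge1$, and distinct eigenvalues $\lambda_1,\dots,\lambda_n$. It may be an adjacency matrix or a generalized Laplacian. A real orthogonal matrix $\V=[v_1,\dots,v_n]$ of eigenvectors of such a matrix is called a \emph{graph dictionary}. We write $\chi_\A$ for the characteristic polynomial.

An automorphism $\sigma$ of $\overline{\QQ}$ maps $v_i$ to an eigenvector $v$ of $\A$ with $v^Tv=1$. Hence
\[
\sigma(\V)=\V g_\sigma
\]
for a signed permutation matrix $g_\sigma$. These matrices form a group $G$, the Galois group of the field generated by the entries of $\V$. Forgetting the signs gives $\Gal(\chi_\A)$. Since $\det\V=\pm1$ is rational, $G$ lies in the group $\Gamma$ of signed permutation matrices of determinant $1$. We call $\V$ \emph{full} if $G=\Gamma$. Fullness is close to a familiar condition.

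\begin{lemma}\label{lem:full}
Suppose that $\Gal(\chi_\A)=S_n$. If $n$ is even, then $\V$ is full. If $n$ is odd, then $\V$ is full unless all its entries lie in the splitting field of $\chi_\A$.
\end{lemma}

Some arithmetic hypothesis is necessary. If $\V$ and $\X$ are rational and $p\le n-2$, then infinitely many rational Householder matrices $\mathbf H$ fix $\Y$, and each $\mathbf H\V$ is a graph dictionary that explains the data.

\subsection{Matrix Recovery}

An algorithm receives $n$, $b$ and the entries of $\Y=\V\X$ to a precision of its choice. Running times count bit operations, including the reading of these digits. Thus a polynomial-time algorithm uses polynomially many digits.

The algorithm \emph{recovers} $\V$ if it returns a rational symmetric matrix $\B$ that has distinct eigenvalues and the same eigenvectors as $\A$. This is an exact, finite description of $\V$, up to the unavoidable order and signs of its columns. From $\B$ one computes $\V$ to any accuracy in polynomial time. If $\X$ has integer entries, rounding $\V^T\Y$ then gives $\X$ exactly, with the corresponding order and signs of its rows.

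We consider integer coefficients, sparse real coefficients, and the Bernoulli model of \cite{dash1}, in which the entries of $\X$ are independent and
\begin{equation}\label{eq:bern}
\mathbb P(X_{ij}=1)=\theta,\qquad \mathbb P(X_{ij}=0)=1-\theta .
\end{equation}

\section{Main Results}

\subsection{Matrix Recovery for an Integer Column}

\begin{theorem}\label{thm:unique}
(\emph{One column determines both factors}) Let $\V$ be full and let $x\in\QQ^n$ be nonzero. Suppose that $\V x=\V'x'$, where $\V'$ is any graph dictionary and $x'\in\QQ^n$. Then $\V'=\V g$ and $x'=g^Tx$ for a signed permutation matrix $g$.
\end{theorem}

This holds for every nonzero binary column, with no probabilistic model. A little randomness makes recovery efficient.

\begin{theorem}\label{thm:poly}
(\emph{One column, polynomial time}) Let $\V$ be full, and let $x\in\ZZ^n$ be random with entries bounded by $2^b$. Suppose that, conditionally on the remaining entries, four given entries of $x$ are independent and take no value with probability above $\kappa$. With probability at least $1-n^4\kappa$, Algorithm~\ref{alg:main} recovers $\V$, and hence $x$, from $y=\V x$ in time $(nb)^{O(1)}$.
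\end{theorem}

For example, four entries uniform on $\{1,\dots,n^5\}$ give failure probability at most $1/n$, whatever the other entries are.

\subsection{Matrix Recovery for a Bernoulli Matrix}

\begin{theorem}\label{thm:bern}
(\emph{Binary coefficients}) Let $\V$ be full, and let $\X$ follow \eqref{eq:bern} with a fixed $\theta\in(0,1)$. With probability $1-O(1/n)$, both $\V$ and $\X$ are recovered exactly
\begin{enumerate}
\item[(a)] from $p=1$ column in time $n^{O(\log n)}b^{O(1)}$;
\item[(b)] from $p=\lceil 5\log n/\log(1/\max\{\theta,1-\theta\})\rceil$ columns in time $(nb)^{O(1)}$.
\end{enumerate}
The implied constants may depend on $\theta$.
\end{theorem}

\subsection{Matrix Recovery for a Sparse Real Matrix}

The coefficients need not be discrete. For sparse real coefficients, a weaker Galois hypothesis is enough.

\begin{theorem}\label{thm:real}
(\emph{Real coefficients}) Let $\Gal(\chi_\A)$ be doubly transitive and let $2\le p\le n/4$. Suppose that the columns of $\X$ have fixed, unknown, nonempty supports $S_1,\dots,S_p$ with $S_1\cap\dots\cap S_p=\emptyset$. Suppose that the nonzero entries are independent, with densities and second moments at most $1$. With probability at least $1-2/n$, Algorithm~\ref{alg:main} recovers $\V$ in time $(n^pb)^{O(1)}$.
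\end{theorem}

In the Bernoulli--Gaussian model of density $\theta$, the support condition fails with probability at most $p(1-\theta)^n+n\theta^p$. So two columns suffice when $1/n\ll\theta\ll n^{-1/2}$. For $\theta=n^{-\alpha}$ with fixed $0<\alpha<1$, we can take $p=\lfloor1/\alpha\rfloor+1$, and the time is polynomial. For constant $\theta$, we can take $p=O(\log n)$, and the time is quasi-polynomial.

\subsection{Graph Recovery}

The last theorem shows that fullness is typical on every connected topology, and that the dictionary then reveals the graph.

\begin{theorem}\label{thm:graph}
(\emph{Every connected topology}) Fix a connected graph on $n$ vertices and an integer $b\ge n^4$. Draw the edge weights and the diagonal entries of $\A$ independently and uniformly from $\{1,\dots,2^b\}$, and set the other entries to zero. With probability $1-O(1/n)$:
\begin{enumerate}
\item[(a)] $\A$ has distinct eigenvalues and $\V$ is full;
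\item[(b)] given any matrix $\B$ that recovers $\V$, Algorithm~\ref{alg:graph} returns in polynomial time the edges of the graph, and their weights up to one common positive factor.
\end{enumerate}
\end{theorem}

By Theorems~\ref{thm:poly} and~\ref{thm:graph}, such a weighted graph is learned from a single signal in polynomial time, with no prior knowledge of its topology.

\section{Algorithms}

Algorithm~\ref{alg:main} serves all three coefficient models. For one column $y$, it is run with $d=4$ and $y_1=\dots=y_4=y$. In Theorem~\ref{thm:bern}(b), the columns are first merged into one. In Theorem~\ref{thm:real}, it is run on the $d=p$ columns of $\Y$. The parameters $R$ and $\varepsilon$ depend only on $n,b,p$ and are fixed in the proofs.

\begin{algorithm}[!ht]
\caption{Finding $\V$ for $\Y=\V\X$}\label{alg:main}
\textbf{Input:} approximations of $y_1,\dots,y_d$; parameters $R,\varepsilon$\\
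\textbf{Output:} a rational matrix $\B$ with eigenvector matrix $\V$
\begin{algorithmic}[1]
\State Put $\xi=y_1\otimes\dots\otimes y_d$, $L=n^d$ and $M=\lceil 2LR/\varepsilon\rceil$. Compute $q\in\ZZ^L$ with $\|q-M\xi\|_\infty\le1$.
\State LLL-reduce the lattice $\{(a,\langle a,q\rangle):a\in\ZZ^L\}$. Let $J$ be the span of the parts $a$ of those basis vectors that have length at most $R$.
\State Form $K(z)=\|\Pi z^{\otimes d}\|^2$, where $\Pi$ is the orthogonal projection onto $J$.
\State Write $K=\sum_{s\text{ even}}\|z\|^{2d-s}h_s$ with $h_s$ harmonic and homogeneous of degree $s$. Let $h$ be the symmetric tensor of any nonzero $h_s$ with $s\ge2$.
\State For symmetric $\mathbf C$, let $h(\mathbf C)$ be the contraction of two indices of $h$ with $\mathbf C$. Let $\mathcal M$ be the self-adjoint operator on symmetric matrices with $\langle\mathbf C,\mathcal M\mathbf C\rangle=\|h(\mathbf C)\|^2$.
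\State Return a nonzero rational matrix $\B$ in the top eigenspace of $\mathcal M$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{Finding the graph}\label{alg:graph}
\textbf{Input:} $\B$\\
\textbf{Output:} the edge weights, up to a common factor
\begin{algorithmic}[1]
\State Compute an LLL-reduced basis of the lattice of integer matrices that commute with $\B$.
\State Among its first two elements, take one with nonzero off-diagonal part. Return that part, with the sign that makes it nonnegative.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Remark.} Both algorithms are deterministic and need no initial guess. After the rounding in step~1 of Algorithm~\ref{alg:main}, all arithmetic is exact.

\section{Limitations}

The algorithms tolerate only exponentially small noise, and their running times have large exponents. We report no simulations and do not propose them for measured data. High precision is unavoidable with so few columns. For the complete graph in Theorem~\ref{thm:graph}, the answer carries $\Omega(n^2b)$ bits, so any method that uses one column with binary coefficients must read $\Omega(nb)$ bits per entry.

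We do not know whether Theorem~\ref{thm:bern}(a) holds in polynomial time. Theorems~\ref{thm:unique}--\ref{thm:real} apply to every unweighted graph that satisfies their Galois hypotheses. One expects most unweighted graphs to do so; compare the conditional irreducibility theorem of \cite{fjss}. We neither prove nor use this. Matrices with a rational eigenvalue, such as the combinatorial Laplacian, are not treated here.

\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:full}}

Let $G_0$ be the subgroup of diagonal matrices in $G$. Suppose that an element of $G_0$ has different signs at positions $i$ and $j$. Multiplying it by its conjugate under a lift of the transposition $(ij)$ gives the sign change at $i$ and $j$ alone. The conjugates of this element generate all even sign changes, so $|G|=2^{n-1}n!$ and $G=\Gamma$.

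Otherwise $G_0\subseteq\{\pm\I\}$. For odd $n$ we have $-\I\notin\Gamma$, so $G_0$ is trivial, and the entries of $\V$ lie in the splitting field. For even $n$, let $g\in G$ lift $(12)$, and write $ge_i=\epsilon_ie_i$ for $i\ge3$. If $g'\in G$ lifts $(ij)$ with $i,j\ge3$, then $g'gg'^{-1}=\pm g$. A fifth coordinate shows that the sign is $+$, so $\epsilon_i=\epsilon_j$. Also, $g^2\in G_0$ fixes $e_3$, so $g^2=\I$ and the leading $2\times2$ block of $g$ has determinant $-1$. Hence $\det g=-\epsilon_3^{n-2}=-1$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:unique}}

Put $y=\V x$, $\rho_\sigma=\sigma(\V)\V^T$ and $\rho'_\sigma=\sigma(\V')\V'^T$. Every conjugate $z$ of $y$ has rational coordinates in both bases, so $\rho_\sigma z=\sigma(z)=\rho'_\sigma z$. These conjugates are the vectors $\V gx$ with $g\in\Gamma$. They span $\RR^n$, because $\Gamma$ acts irreducibly. Hence $\rho_\sigma=\rho'_\sigma$, and $\rho_\sigma=\V g_\sigma\V^T$ permutes the columns $v_i'$ of $\V'$ up to sign.

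With $w_i=\V^Tv'_i$, the $n$-dimensional span of the matrices $w_iw_i^T$ is therefore invariant under conjugation by $\Gamma$. The even sign changes fix diagonal matrices and act on the matrices $e_ie_j^T+e_je_i^T$, $i<j$, through distinct nontrivial characters. So an invariant space of symmetric matrices that contains a nondiagonal matrix contains one of these, and then all $\binom n2>n$ of them. Thus every $w_iw_i^T$ is diagonal, and $\V^T\V'$ is a signed permutation matrix. \qed

\subsection{Analysis of Algorithm~\ref{alg:main}}

Let $D$ be the discriminant of $\chi_\A$. It is a positive integer with $\log D=O(n^2(b+\log n))$. The identity
\[
v_iv_i^T=\prod_{j\ne i}\frac{\A-\lambda_j\I}{\lambda_i-\lambda_j}
\]
shows that $DV_{ki}^2$, and hence $DV_{ki}$, is an algebraic integer. All conjugates of $V_{ki}$ have modulus at most $1$. Write $\|\varphi\|_1$ for the sum of the absolute values of the coefficients of a form $\varphi$. Suppose that $\varphi$ is an integer form of degree $d$ in $n^2$ variables, and that $\varphi(\V)$ is nonzero and has degree at most $\Delta$ over $\QQ$. The norm of $D^d\varphi(\V)$ is a nonzero integer, which gives Liouville's inequality
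\begin{equation}\label{eq:liouville}
|\varphi(\V)|\ge\bigl(D^d\|\varphi\|_1\bigr)^{-\Delta}.
\end{equation}

\begin{lemma}\label{lem:basis}
Consider a homogeneous linear system in $L$ unknowns whose coefficients are algebraic integers, with all conjugates of modulus at most $C\ge1$. Its rational solutions span the solution space of the system enlarged by all conjugate equations. They have a basis of integer vectors with entries at most $(LC)^L$ in absolute value.
\end{lemma}

\begin{proof}
Choose a nonzero minor $\mu$ of maximal size in the enlarged system. For each free coordinate, there is a unique solution that is $1$ there and $0$ at the other free coordinates. These solutions form a basis. By uniqueness they are fixed by conjugation, so they are rational. By Cramer's rule, $\mu$ times such a solution has entries that are zero or minors up to sign. Write this vector as $\gamma a$, with $a$ a primitive integer vector. Then $\gamma$ is an integer combination of minors, so it is a nonzero algebraic integer. Some conjugate of $\gamma$ has modulus at least $1$, and applying that conjugation gives $\|a\|_\infty\le L!\,C^L$.
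\end{proof}

For $\xi\in\RR^L$, let $\Rel(\xi)=\{a\in\QQ^L:\langle a,\xi\rangle=0\}$. Call $\xi$ \emph{separated} if every $a\in\ZZ^L$ with $\|a\|\le R$ and $|\langle a,\xi\rangle|\le\varepsilon$ lies in $\Rel(\xi)$.

\begin{lemma}\label{lem:lll}
If $\xi$ is separated and $\Rel(\xi)$ has a basis of integer vectors of length at most $2^{-L}R$, then step~2 gives $J=\Rel(\xi)$.
\end{lemma}

\begin{proof}
The lattice contains $k=\dim\Rel(\xi)$ independent vectors of length at most $\sqrt{L+1}\,2^{-L}R$. By \cite[Proposition~1.12]{lll}, the first $k$ vectors of a reduced basis exceed this bound by a factor of at most $2^{(L-1)/2}$, so their length is at most $R$. Conversely, a lattice vector of length at most $R$ has $|\langle a,\xi\rangle|\le(1+\sqrt L)R/M\le\varepsilon$, so $a\in\Rel(\xi)$.
\end{proof}

\begin{lemma}\label{lem:extract}
Let $n>4d-4$ and let $\Gal(\chi_\A)$ be doubly transitive. Suppose that $z\mapsto K(\V z)$ is $G$-invariant, even in each coordinate, and not constant on the unit sphere. Then steps~4--6 recover $\V$.
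\end{lemma}

\begin{proof}
The tensor $h$ exists because $K$ is not constant on the sphere. Steps~4 and~5 commute with orthogonal changes of variables, so we work in the basis $\V$. There $h$ and $\mathcal M$ are invariant under all sign changes and under a doubly transitive permutation group. Also $\mathcal M\I=0$, because $h$ is harmonic. Hence $\mathcal M$ acts as a scalar $\alpha$ on traceless diagonal matrices, and as a scalar $\beta$ on matrices with zero diagonal. Taking traces gives
\[
(n-1)\alpha=\sum_{i_1=i_2}h_{i_1\dots i_s}^2,\qquad (n-1)\alpha+\binom n2\beta=\|h\|^2 .
\]
In a nonzero entry of $h$ every index occurs an even number of times, so $i_1$ equals one of $i_2,\dots,i_s$. By the symmetry of $h$, it follows that $(n-1)\alpha\ge\|h\|^2/(s-1)>0$. Since $s\le2d$,
\[
\beta\le\frac{2(s-2)}{n}\,\alpha<\alpha .
\]
The top eigenspace therefore consists of the traceless matrices diagonalized by $\V$. It contains the nonzero rational matrix $\A-(\tr\A/n)\I$, so $\alpha$ is rational and the eigenspace can be computed exactly. Finally, $\B$ is rational, so the partition of the $v_i$ by their $\B$-eigenvalues is Galois invariant. As $\B$ is not scalar, double transitivity forces these eigenvalues to be distinct.
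\end{proof}

Steps~3--6 are rational linear algebra in dimension $n^{O(d)}$. The whole algorithm runs in time polynomial in $n^d$, $\log R$, $\log(1/\varepsilon)$ and $\log(2+\max_j\|y_j\|)$.

\begin{lemma}\label{lem:integer}
There is $R=R(n,b)$ with $\log R=(nb)^{O(1)}$ for which the following holds. Let $\V$ be full, let $x\in\ZZ^n$ be nonzero with entries bounded by $2^b$, and let $\xi=(\V x)^{\otimes4}$. Then $\Rel(\xi)$ has a basis of integer vectors of length at most $2^{-L}R$. For some member $a$ of this basis, the form $f_a(z)=\langle a,z^{\otimes4}\rangle$ is nonzero. If $\xi$ is separated, Algorithm~\ref{alg:main} recovers $\V$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:basis} to the equation $\langle a,D^4\xi\rangle=0$, with $C=(Dn2^b)^4$. This gives $R$. It also shows that the real span of $\Rel(\xi)$ is the orthogonal complement of $\{(\V gx)^{\otimes4}:g\in\Gamma\}$. That complement contains the tensor of the nonzero form
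\[
\|x\|^4\sum_i\langle v_i,z\rangle^4-\|z\|^4\sum_ix_i^4 ,
\]
so some $f_a$ is nonzero.

If $\xi$ is separated, then $J=\Rel(\xi)$ by Lemma~\ref{lem:lll}. Now $K$ is not identically zero but $K(\V x)=0$, so $K$ is not constant on the sphere. The description of the span shows that $K(\V z)$ is $\Gamma$-invariant. Each of its monomials has degree $8<n$ and so omits some variable $z_k$. Changing the signs of $z_i$ and $z_k$ shows that the exponent of $z_i$ is even. Lemma~\ref{lem:extract} applies, since $n\ge13$.
\end{proof}

It remains to prove separation with a moderate value of $\log(1/\varepsilon)$. Let $\mathcal P$ be the space of rational quartic forms in the entries of an $n\times n$ matrix $\Z$ of variables, and let $L'=\dim\mathcal P\le n^8$. Put $R_1=n^2R(n2^b)^4$ and
\[
U=\operatorname{span}_\QQ\{\varphi\in\mathcal P:\ \varphi\text{ has integer coefficients},\ \|\varphi\|_1\le R_1,\ |\varphi(\V)|\le\varepsilon\}.
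\]
The space $U$ does not depend on $x$. For integer $a$ and $x$ with $\|a\|\le R$ and $\|x\|_\infty\le2^b$,
\begin{equation}\label{eq:inU}
|f_a(\V x)|\le\varepsilon\quad\Longrightarrow\quad f_a(\Z x)\in U .
\end{equation}

\begin{lemma}\label{lem:local}
There is an absolute constant $C_0$ with the following property. If $\log(1/\varepsilon)\ge\Delta(nb)^{C_0}$, if $\varphi\in U$, and if $\varphi(\V)$ has degree at most $\Delta$ over $\QQ$, then $\varphi(\V)=0$.
\end{lemma}

No bound on the coefficients of $\varphi$ is assumed.

\begin{proof}
Choose a basis of $U$ among its defining generators. Expanding in this basis by Cramer's rule shows that every integer form $\psi\in U$ satisfies
\begin{equation}\label{eq:small}
|\psi(\V)|\le L'R_1^{L'}\|\psi\|_1\,\varepsilon .
\end{equation}
Let $U'=\{\psi\in U:\psi(\V)\in\QQ(\varphi(\V))\}$. By Lemma~\ref{lem:basis}, the space $U$ is defined by integer equations with coefficients at most $(L'R_1)^{L'}$. By the Galois correspondence, $U'$ is defined by these together with the equations $D^4(\psi(\V g)-\psi(\V))=0$, where $g$ runs over the elements of $G$ that fix $\varphi(\V)$. By Lemma~\ref{lem:basis} again, $U'$ has a basis of integer forms $\psi$ with $\log\|\psi\|_1\le(nb)^{O(1)}$. Each value $\psi(\V)$ has degree at most $\Delta$. For large $C_0$, inequalities \eqref{eq:liouville} and \eqref{eq:small} force all these values to vanish. Since $\varphi\in U'$, we get $\varphi(\V)=0$.
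\end{proof}

Below, $E$ denotes the space of rational quartic forms in $n$ variables, and $r=\dim E=\binom{n+3}{4}\le n^4/4$.

\subsection{Proof of Theorem~\ref{thm:poly}}

Number the coordinates so that the four given entries come first, and put $x^*=(1,2,3,4,0,\dots,0)$.

\begin{lemma}\label{lem:star}
The real quartic forms that vanish on all signed permutations of $x^*$ make up a space of dimension at most one.
\end{lemma}

\begin{proof}
The space is invariant under sign changes. It therefore splits according to the set of variables with odd exponent, which has size $4$, $2$ or $0$.

\emph{Size 4.} No nonzero multiple of $z_iz_jz_kz_l$ vanishes on the orbit.

\emph{Size 2.} The form is $z_iz_j\sum_kc_kz_k^2$. Given $k\ne l$, place the four nonzero values on a set containing $i,j,k,l$, and exchange the values at $k$ and $l$. This gives $c_k=c_l$. Since $\|x^*\|^2=30\neq0$, all $c_k$ vanish.

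\emph{Size 0.} The form is $\sum_{k,l}c_{kl}s_ks_l$, where $s_k=z_k^2$ and $c_{kl}=c_{lk}$. Place the nonzero values at distinct positions $k,k',l,l'$, and take the second difference under the exchanges $(kk')$ and $(ll')$. This gives $c_{kl}-c_{k'l}-c_{kl'}+c_{k'l'}=0$. So $c_{kl}-c_{k'l}$ does not depend on $l\notin\{k,k'\}$, and consequently $c_{kl}=a_k+a_l$ for all $k\ne l$ and suitable numbers $a_k$. The form is then $2(\sum_ks_k)(\sum_ka_ks_k)+\sum_ka'_ks_k^2$. Exchanging two values $s\ne s'$ at positions $k$ and $l$ gives
\[
60(a_k-a_l)+(s+s')(a'_k-a'_l)=0 .
\]
Since $s+s'$ can take different values, both $a_k$ and $a'_k$ are independent of $k$. So the form lies in the span of $\|z\|^4$ and $\sum_kz_k^4$, and $\|z\|^4$ does not vanish at $x^*$.
\end{proof}

Choose $\varepsilon$ as in Lemma~\ref{lem:local} with $\Delta=(2n)^4$, so that $\log(1/\varepsilon)=(nb)^{O(1)}$. For $x\in\QQ^n$, define the linear map
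\[
\Phi(x):E\to\mathcal P/U,\qquad f\mapsto f(\Z x)+U .
\]
Its matrix entries are quartic forms in $x$. Let $f\in\ker\Phi(x^*)$. The number $f(\V x^*)$ has at most $(2n)^4$ conjugates, so it is zero by Lemma~\ref{lem:local}. Its conjugates $f(\V gx^*)$, $g\in\Gamma$, are zero too. Since $x^*$ has a zero entry, $gx^*$ runs over all signed permutations of $x^*$. Lemma~\ref{lem:star} now gives $\dim\ker\Phi(x^*)\le1$.

Hence some minor $\mu(x)$ of $\Phi(x)$ of order $r-1$ is nonzero at $x^*$. It is homogeneous of degree $4(r-1)\le n^4$. Condition on $x_5,\dots,x_n$. As a polynomial in $x_1,\dots,x_4$, the minor is nonzero, because its part of top degree is $\mu(x_1,\dots,x_4,0,\dots,0)$. By the Schwartz--Zippel lemma, $\mu(x)\ne0$ with probability at least $1-n^4\kappa$.

On that event, $x\ne0$ and $\dim\ker\Phi(x)\le1$. By Lemma~\ref{lem:integer} and \eqref{eq:inU}, the kernel contains a nonzero form that vanishes at $y$. So every form in the kernel vanishes at $y$. By \eqref{eq:inU} again, $y^{\otimes4}$ is separated, and Lemma~\ref{lem:integer} completes the proof. \qed

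\subsection{Proof of Theorem~\ref{thm:bern}}

For part (b), let $y_1,\dots,y_p$ be the columns of $\Y$. Then $\sum_j2^{j-1}y_j=\V x$ with $x_i=\sum_j2^{j-1}X_{ij}$. These entries are independent and take no value with probability above $\max\{\theta,1-\theta\}^p\le n^{-5}$. Apply Theorem~\ref{thm:poly} with $\max\{b,p\}$ in place of $b$.

For part (a), the Schwartz--Zippel lemma gives nothing, and we argue differently. Put $c=\lceil6\log_2n\rceil$, and choose $\varepsilon$ as in Lemma~\ref{lem:local} with $\Delta=(2n)^{2c+1}$. This gives the stated running time. By Lemma~\ref{lem:integer}, it is enough to prove separation.

\paragraph{Step 1: a cube of columns.}
With probability $1-O(1/n)$, the number $k$ of ones satisfies $c\le k\le n-c-2$. Condition on such a value of $k$. The column is then uniform among the binary vectors of weight $k$, and can be generated by three uniform choices: $c$ disjoint ordered pairs of positions, $k-c$ ones outside the pairs, and a vector $u\in\{\pm1\}^c$ that says which member of each pair carries a one. Condition on the first two choices. Call the resulting column $x_u$, and write $x=x_{(1,\dots,1)}$.

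At least two zeros lie outside the pairs. Set one of them aside. Let $\Omega$ be the other $n-1$ positions, and let $\Omega'\subset\Omega$ be those outside the pairs. A signed permutation $g$ of $\Omega$ extends to an element of $\Gamma=G$ by a choice of sign at the position set aside. It thus acts as a field automorphism, which sends $f(\V x)$ to $f(\V gx)$ for every $f\in E$. The signed permutations of $\Omega'$ form a subgroup $\Gamma'$ of index at most $\Delta$ in $G$.

Let $\tau_m$ be the transposition of the $m$th pair. For $S\subseteq\{1,\dots,c\}$, put $u^S=\prod_{m\in S}u_m$ and
\[
\pi_S=\prod_{m\in S}\frac{1-\tau_m}{2}\prod_{m\notin S}\frac{1+\tau_m}{2},\qquad [f]_S=\pi_Sf(\V x).
\]
The operators $\pi_S$ are idempotents with sum $1$ and pairwise products $0$. Since $x_u$ is an affine function of $u$, we have $[f]_S=0$ for $|S|>4$, and
\begin{equation}\label{eq:fourier}
f(\V x_u)=\sum_{|S|\le4}u^S[f]_S .
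\end{equation}

\paragraph{Step 2: a filtration of $E$.}
Call a transposition of $\Omega$ \emph{mixed} if it exchanges a one and a zero of $x$. For a set $\mathcal T$ of disjoint mixed transpositions, put $\delta_{\mathcal T}f=\prod_{\tau\in\mathcal T}(1-\tau)f(\V x)$. Two such sets of equal size are conjugate under a permutation of $\Omega$ that fixes $x$. So whether $\delta_{\mathcal T}f$ vanishes depends only on $|\mathcal T|$. Define
\[
E_j=\{f\in E:\ \delta_{\mathcal T}f=0\text{ when }|\mathcal T|=j+1\}.
\]
Then $E_{-1}\subseteq E_0\subseteq\dots\subseteq E_4=E$. The space $E_{-1}$ consists of the forms that vanish at $\V x$, or equivalently at any one of the conjugate points $\V x_u$.

Let $f\in E_{|S|}$. Then $[f]_{S'}=0$ whenever $|S'|>|S|$, so $[f]_S=2^{-|S|}\delta_{\mathcal T}f$ for $\mathcal T=\{\tau_m:m\in S\}$. This has two consequences:
\begin{enumerate}
\item[(i)] $[f]_S=0$ if and only if $f\in E_{|S|-1}$;
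\item[(ii)] $[f]_S$ is fixed by $\Gamma'$.
\end{enumerate}
To see (ii), note that $\Gamma'$ commutes with every $\tau_m$. A transposition $\tau$ of $\Omega'$ either fixes $x$, or is mixed, in which case $(1-\tau)\delta_{\mathcal T}f=0$. The sign change at a zero of $x$ in $\Omega'$ also fixes $x$. These elements generate $\Gamma'$.

\paragraph{Step 3: few columns are bad.}
Let $\mathcal B$ be the set of $u$ for which $(\V x_u)^{\otimes4}$ is not separated. By \eqref{eq:inU}, for each $u\in\mathcal B$ there is $f_u\in E\setminus E_{-1}$ with $f_u(\Z x_u)\in U$. For $\gamma\in\QQ^{\mathcal B}$, put
\[
F_S(\gamma)=\sum_{u\in\mathcal B}\gamma_uu^Sf_u,\qquad
\mathcal N=\{\gamma:\ F_S(\gamma)\in E_{|S|}\text{ for all }|S|\le3\}.
\]
We claim that $\mathcal N=\{0\}$. Let $\gamma\in\mathcal N$; the condition $F_S(\gamma)\in E_{|S|}$ holds trivially for $|S|=4$ as well. The form $\varphi=\sum_u\gamma_uf_u(\Z x_u)$ lies in $U$, and \eqref{eq:fourier} gives
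\[
\varphi(\V)=\sum_{|S|\le4}[F_S(\gamma)]_S .
\]
By (ii), this number is fixed by $\Gamma'$, so its degree is at most $\Delta$. By Lemma~\ref{lem:local}, it is zero. Applying $\pi_S$ shows that each term is zero. By (i),
\[
F_S(\gamma)\in E_{|S|-1}\qquad\text{for all }|S|\le4 .
\]
Now fix $m$ and let $\gamma'_u=u_m\gamma_u$. For $|S|\le3$, we get $F_S(\gamma')=F_{S\triangle\{m\}}(\gamma)\in E_{|S|}$, so $\gamma'\in\mathcal N$. Thus $\mathcal N$ is closed under multiplication by each coordinate $u_m$, and hence by every rational-valued function of $u$. If $\mathcal N$ were nonzero, it would contain the indicator of a single $u\in\mathcal B$. The last display with $S=\emptyset$ would then give $f_u\in E_{-1}$, a contradiction.

The space $\mathcal N$ is defined by at most $(c+1)^3r$ linear equations, so $|\mathcal B|\le(c+1)^3r$. Therefore $\mathbb P(u\in\mathcal B)\le(c+1)^3n^4/2^c=O(1/n)$. \qed

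\subsection{Proof of Theorem~\ref{thm:real}}

Let $\xi=y_1\otimes\dots\otimes y_p$, $L=n^p$ and $\mathcal S=S_1\times\dots\times S_p$. For a tuple $\mathbf i=(i_1,\dots,i_p)$, write $v_{\mathbf i}=v_{i_1}\otimes\dots\otimes v_{i_p}$. Then
\begin{equation}\label{eq:multi}
\langle a,\xi\rangle=\sum_{\mathbf i\in\mathcal S}\langle a,v_{\mathbf i}\rangle X_{i_11}\cdots X_{i_pp}.
\end{equation}
Let $J_0\subseteq\Rel(\xi)$ be the space of rational $a$ with $\langle a,v_{\mathbf i}\rangle=0$ for all $\mathbf i\in\mathcal S$. For each of the countably many other rational $a$, the right side of \eqref{eq:multi} is almost surely nonzero. So $\Rel(\xi)=J_0$ almost surely.

Let $\mathcal O$ be the union of the images of $\mathcal S$ under $\Gal(\chi_\A)$. By Lemma~\ref{lem:basis}, the real span of $J_0$ is the span of $\{v_{\mathbf i}:\mathbf i\notin\mathcal O\}$. The same lemma gives a basis of $J_0$ consisting of integer vectors of length at most $2^{-L}R$, where $\log R=(n^pb)^{O(1)}$.

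Let $a\notin J_0$ be an integer vector with $\|a\|\le R$. By \eqref{eq:liouville}, some $\mathbf i\in\mathcal S$ satisfies
\[
|\langle a,v_{\mathbf i}\rangle|\ge\eta:=(D^pLR)^{-(2n)^p}.
\]
Let $P_j$ be the coefficient of $X_{i_{j+1},j+1}\cdots X_{i_pp}$ in \eqref{eq:multi}, a function of the first $j$ columns. Then $|P_0|\ge\eta$ and $P_p=\langle a,\xi\rangle$. Moreover, $P_j-P_{j-1}X_{i_jj}$ does not involve $X_{i_jj}$, so the density bound gives $\mathbb P(|P_j|<t|P_{j-1}|)\le2t$. Hence $\mathbb P(|\langle a,\xi\rangle|<\eta t^p)\le2pt$.

Take $t=1/(2pn(2R+1)^L)$ and $\varepsilon=\eta t^p/2$, with $D$ replaced by its known upper bound. Then $\log(1/\varepsilon)=(n^pb)^{O(1)}$, and a union bound over $a$ shows that $\xi$ is separated with probability at least $1-1/n$. With probability at least $1-1/n$, all $|X_{ij}|\le n^2$, which gives the running time.

On these events, Lemma~\ref{lem:lll} gives $J=J_0$, so
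\[
K(\V z)=\sum_{\mathbf i\notin\mathcal O}z_{i_1}^2\cdots z_{i_p}^2 .
\]
This form is $G$-invariant and even in each coordinate. The supports have no common element, so $\mathcal O$ contains no constant tuple, and the value at $z=e_1$ is $1$. The value at $z=n^{-1/2}(1,\dots,1)$ is $1-|\mathcal O|/n^p<1$. Lemma~\ref{lem:extract} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:graph}}

Put $N=2^b$. We may assume that $n$ is large. We use two elementary facts.
\begin{enumerate}
\item[(F1)] The determinant $W_j=\det[e_j,\A e_j,\dots,\A^{n-1}e_j]$ does not depend on $A_{jj}$, as column operations show. By the Vandermonde formula, it is nonzero exactly when $\A$ has distinct eigenvalues and row $j$ of $\V$ has no zero.
\item[(F2)] The discriminant $D$ has degree at most $2n-2$ in $A_{jj}$. The coefficient of $A_{jj}^{2n-2}$ is the discriminant of the submatrix without row and column $j$. This follows on letting $A_{jj}\to\infty$.
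\end{enumerate}
In Steps 1--3, we regard $t=A_{11}$ as a variable and write $\A(t)$, $\V(t)$ and $D(t)$.

\paragraph{Step 1: a nondegenerate family.}
We claim that, with probability $1-O(n^3/N)$ over the other entries, $W_1\ne0$ and $D(t)$ has $2n-2$ distinct complex roots. This is the nonvanishing of a polynomial of degree $O(n^3)$ in those entries. By the Schwartz--Zippel lemma, one real example is enough.

Take distinct diagonal entries $d_1,\dots,d_n$. Give a small weight $\eta>0$ to the edges of a spanning tree, and weight zero to the other edges. Let $\lambda_j$ be the eigenvalue near $d_j$. By the cofactor formula,
\[
(\lambda\I-\A)^{-1}_{1j}=\eta^{k}\chi_{\A'}(\lambda)/\chi_\A(\lambda),
\]
where $k$ is the length of the tree path from $1$ to $j$, and $\A'$ omits the vertices of that path. For small $\eta$, we have $\chi_{\A'}(\lambda_j)\ne0$, so the residue $V_{1j}V_{jj}$ at $\lambda_j$ is nonzero. Thus $W_1\ne0$, and by (F1), $D(t)$ has no real root. At $\eta=0$, $D(t)$ is a nonzero multiple of $\prod_{j\ge2}(t-d_j)^2$. For small $\eta>0$, it therefore has a pair of nonreal conjugate roots near each of $d_2,\dots,d_n$. This proves the claim. Fix values of the other entries for which it holds.

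\paragraph{Step 2: the monodromy group is $\Gamma$.}
Write $\chi_{\A(t)}=f_0-tf_1$ with $f_0,f_1\in\ZZ[\lambda]$. The function $f_1/f_0=\sum_iV_{1i}(0)^2/(\lambda-\lambda_i(0))$ has $n$ poles, so $f_0$ and $f_1$ are coprime. Hence $\chi_{\A(t)}$ is irreducible over $\mathbb C(t)$, and analytic continuation in $t$ permutes the eigenvalues transitively.

Wherever an eigenvalue is simple, its spectral projection is holomorphic, symmetric, and of rank and trace one. Locally it equals $vv^T$ with $v$ holomorphic. The monodromy of $\V(t)$ is therefore generated by loops around the roots of $D(t)$. At such a root, the order of vanishing of $D$ is at least the corank of the Sylvester matrix, which is $n$ minus the number of distinct eigenvalues. The root is simple, so exactly two eigenvalues meet there. The loop exchanges them, because $\sqrt{D}$ changes sign, and it fixes the other $n-2$ eigenvectors. It also preserves $\det\V(t)$. So it acts on the remaining two eigenvectors as a quarter turn. This local behavior is known from the study of exceptional points \cite{heiss}.

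A transitive group generated by transpositions is $S_n$, and the square of a quarter turn changes two signs. So the monodromy group is $\Gamma$. The conjugates of $\V(t)$ over $\QQ(t)$ are thus exactly the matrices $\V(t)g$ with $g\in\Gamma$.

\paragraph{Step 3: specialization.}
We use the following result of Paredes and Sasyk \cite[Theorem~1.2]{paredes}. Let $Q\in\ZZ[T,Y]$ be irreducible, with degrees $d_T,d_Y$ and coefficients bounded by $C$. Then the number of integers $|t|\le N$ for which $Q(t,Y)$ has an integer root is
\begin{equation}\label{eq:ps}
O\bigl(d_Y^{12}d_T^{5}(1+\log C)^6N^{1/d_Y}\bigr).
\end{equation}

The spectrum of $\A(t)$ is simple for all real $t$, so we can choose $\V(t)$ real analytic on $\RR$. By avoiding fewer than $|\Gamma|^2$ hyperplanes, choose an integer matrix $\mathbf C$ with entries in $[1,|\Gamma|^2]$ for which the functions
\[
\zeta_g(t)=D(t)\langle\mathbf C,\V(t)g\rangle,\qquad g\in\Gamma,
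\]
are distinct. They are integral over $\ZZ[t]$, by the identity that precedes \eqref{eq:liouville}, and they form a complete set of conjugates. For each proper subgroup $H<\Gamma$, some elementary symmetric function $\omega_H$ of $\{\zeta_g:g\in H\}$ therefore lies outside $\QQ(t)$. Its monic minimal polynomial $Q_H\in\ZZ[T,Y]$ has $2\le d_Y\le|\Gamma|$.

For real $t$, we have $|\zeta_g(t)|\le n^2|\Gamma|^2D(t)$. So the coefficients of $Q_H$, as polynomials in $t$, are bounded on $\RR$ by $(N+|t|)^{|\Gamma|^{O(1)}}$. Hence $d_T\le|\Gamma|^{O(1)}$ and, by interpolation, $\log C\le b|\Gamma|^{O(1)}$.

If the group $G$ of $\V(t)$ equals $H$ at an integer $t$, then $\omega_H(t)$ is rational, so it is an integer root of $Q_H(t,Y)$. The group $\Gamma$ has at most $|\Gamma|^{\log_2|\Gamma|}$ subgroups. By \eqref{eq:ps}, the probability that $G\ne\Gamma$ is at most
\[
\exp(O(n^2\log^2n))\,b^6\,2^{-b/2}=O(1/n).
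\]
This proves (a).

\paragraph{Step 4: small denominators.}
Suppose that $\V$ is full. The lattice in Algorithm~\ref{alg:graph} is $\Lambda=\QQ[\A]\cap\ZZ^{n\times n}$, which has rank $n$. Let $m$ be the least positive integer with $m\Lambda\subseteq\ZZ[\A]$; set $m=1$ when (a) fails. We bound $m$ by a sieve in the style of \cite{ekedahl}.

A zero in a row of $\V$ would spread to the whole row by conjugation, so every $W_j$ is nonzero. Let $\mathbf C=\sum_{k<n}a_k\A^k\in\Lambda$. Since $\mathbf Ce_j$ is integral, each $W_ja_k$ is an integer. Since all $\tr(\mathbf C\A^l)$ are integers and $\det(\tr\A^{k+l})_{0\le k,l<n}=D$, each $Da_k$ is an integer. So $m$ divides $D$ and every $W_j$.

Let $c_j$ be the greatest common divisor of the coefficients of $D$, viewed as a polynomial in the last $n-j$ diagonal entries, with all other entries substituted. Then $c_0=1$ by repeated use of (F2). Also $c_{j-1}\mid c_j$ and $c_n=D$. Comparing exponents prime by prime gives
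\[
\log m\le\sum_{j=1}^n\log\gcd(c_j/c_{j-1},W_j).
\]
Condition on all entries except $t=A_{jj}$. This fixes $c_{j-1}$ and $W_j$, and we may assume that both are nonzero. Let $\ell$ be a prime with $e=\ord_\ell W_j\ge1$. View $D/c_{j-1}$ as a polynomial in the last $n-j$ diagonal entries with coefficients in $\ZZ[t]$. One of these coefficients, say $\psi$, is nonzero modulo $\ell$. It has degree below $2n$, and $c_j/c_{j-1}$ divides $\psi(t)$.

Over $\overline{\QQ}_\ell$, write $\psi$ as a unit times a product of factors $\alpha t-\beta$ with $\min\{\ord_\ell\alpha,\ord_\ell\beta\}=0$. For each integer $s\ge1$, the integers $t$ with $\ord_\ell(\alpha t-\beta)>s-1$ lie in at most one residue class modulo $\ell^s$. Therefore
\[
\mathbb E\min\{\ord_\ell\psi(t),e\}\le2n\sum_{s=1}^e\Bigl(\frac1{\ell^s}+\frac1N\Bigr)\le2n\Bigl(\frac1{\ell-1}+\frac eN\Bigr).
\]
Since $\log|W_j|=O(n^2b)$, only $O(n^2b)$ primes divide $W_j$, and the sum of $\log\ell/(\ell-1)$ over them is $O(\log^2(nb))$. Summing over $\ell$ and $j$ gives $\mathbb E\log m=O(n^2\log^2(nb))$. By Markov's inequality and $b\ge n^4$, we have $m\le N^{1/4}$ with probability $1-O(1/n)$.

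\paragraph{Step 5: the short matrices in $\Lambda$.}
Fix the off-diagonal entries, and reveal $A_{nn},\dots,A_{11}$ in this order. By (F2), the discriminant of the trailing $k\times k$ block is that of the preceding block times a monic polynomial of degree $2k-2$ in the new entry. With probability $1-O(n^{-2})$, every new entry is at distance at least $N/n^4$ from all roots of its polynomial. Then $D\ge(N/n^4)^{n(n-1)}$. All differences of eigenvalues are at most $2nN$, so the smallest gap $\gamma$ satisfies $\gamma^2\ge N^2n^{-O(n^2)}\ge1$.

Let $\mathbf C\in\Lambda$ lie outside the span of $\I$ and $\A$. Then $m\mathbf C=\psi(\A)$ for an integer polynomial $\psi$ of degree $k$, with $2\le k<n$. By Lagrange interpolation at $k+1$ eigenvalues, the leading coefficient of $\psi$ has absolute value at most $nm\|\mathbf C\|_F/\gamma^k$. Hence
\[
\|\mathbf C\|_F\ge\gamma^2/(nm)\ge N^{3/2}.
\]
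On the other hand, $\I$ and $\A$ are independent elements of $\Lambda$ of norm at most $nN$. The first two elements of an LLL-reduced basis therefore have norm at most $2^{n/2}nN<N^{3/2}$. So they span the same plane as $\I$ and $\A$, and the off-diagonal part of one of them is a nonzero multiple of that of $\A$. A basis of $\Lambda$ is found in polynomial time by solving the linear system $\mathbf C\B=\B\mathbf C$ over the integers. This proves (b). \qed

\end{document}
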